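# The Competitive Ratio of Heuristic Search under Risk and Knightian Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Up to ties, A\* expands only states that every correct algorithm must expand. We determine what remains of this guarantee in finite discounted Markov decision processes with set-valued transitions (MDPSTs), given a consistent heuristic with error at most one unit. We measure the weighted number of expansions that a search needs to come within $\varepsilon$ of a lower bound on the optimal cost. The benchmark is the least effort with which any always-correct algorithm proves that bound on the same problem. In this paper we: (1) attach to every transition structure an integer $\kappa(\varepsilon)$, through a Bellman-type equation, and prove that the best deterministic competitive ratio on the problems patterned on that structure lies between $\kappa(\varepsilon)-1$ and $\kappa(\varepsilon)$; (2) give one algorithm that attains $\kappa(\varepsilon)$ for every structure without knowing it; (3) exhibit a phase transition between probabilistic and nondeterministic planning, from ratio about $1/\varepsilon$ to ratio $\Theta(\varepsilon^{-\alpha})$ with an explicit $\alpha>1$; and (4) give less sharp versions for returning policies, against a benchmark that accounts for near ties, and for general credal sets.

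## 1 Introduction

Trevizan, Cozman and de Barros [2007] placed probabilistic and nondeterministic planning at the two ends of a continuum. In their MDPSTs, chance draws a *reachable set* $k$ with mass $m(k)$, and an adversary, Nature, picks the next state in $k$. They showed that a Bellman backup stays cheap along the whole continuum, and they proposed to solve MDPSTs by heuristic search. The purpose of heuristic search, however, is to avoid looking at most states. How much must a search look at, and how does this change as risk gives way to Knightian uncertainty?

For deterministic problems the answer is the optimal efficiency of A\* [Dechter and Pearl, 1985]. We keep its benchmark, the best correct algorithm for the very problem at hand, and ask for the smallest factor by which a single algorithm must exceed it. We find this factor, to within an additive 1, for every pattern of nondeterminism (Theorem 4). It is a channel capacity: essentially, the number of messages that Nature can transmit through her choices with discounted success probability above $\varepsilon$.

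The formula shows that the continuum has a threshold. Suppose that the sizes of reachable sets are stochastically bounded by a bounded random variable $X$, and let $\gamma$ be the discount factor. If $\gamma\,\mathbb E X\le1$, the ratio is that of ordinary MDPs, about $1/\varepsilon$. Otherwise it is $\Theta(\varepsilon^{-\alpha})$, where
$$\gamma\,\mathbb E\,X^{1/\alpha}=1 .$$

Optimal efficiency has been extended to cost algebras [Holte and Zilles, 2019] and, within a factor 2, to bidirectional search [Chen *et al.*, 2017]. Both settings are deterministic. Under uncertainty, LAO\* [Hansen and Zilberstein, 2001], LDFS [Bonet and Geffner, 2006], robust RTDP [Buffet and Aberdeen, 2005] and robust tree search [Massas and Indelman, 2026] come with guarantees on their output. Known bounds on effort involve a sum over the state space [Efroni *et al.*, 2020] or a near-optimality exponent of the search tree [Hren and Munos, 2008; Buşoniu and Munos, 2012; Buşoniu *et al.*, 2014], rather than the cheapest proof.

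The closest work is on priced information. Charikar *et al.* [2002] found optimal competitive ratios for evaluating a known AND/OR or min/max tree, without chance nodes. Cicalese and Laber [2011] developed a general method that pays for all candidate queries at rates given by a fractional cover. We use their payment scheme. Our contribution is to find optimal rates for unknown cyclic graphs that mix chance with an adversary, and to match them with a code. The two sides are analogous to feedback coding [Berlekamp, 1964] and the meta-converse [Polyanskiy *et al.*, 2010] in information theory.

Section 2 fixes the model and Section 3 states the main theorem. Sections 4 and 5 prove its two halves. Section 6 derives the phase transition, Section 7 treats policies and general credal sets, and Section 8 concludes.

## 2 Background

### 2.1 Planning problems

A *problem* consists of:

- **P1** a finite state set $\mathcal S$, a possibly empty set $S_G$ of absorbing cost-free goals, and an initial distribution $P_0$ on $\mathcal S\setminus S_G$;
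- **P2** finitely many actions (at least one) in each nongoal state, with costs $c(s,a)\ge0$;
- **P3** probability masses $m(k|s,a)$ on nonempty sets $k\subseteq\mathcal S$;
- **P4** a discount factor $0<\gamma<1$;
- **P5** a heuristic $h\ge0$ that vanishes on goals;
- **P6** a weight $w(s)>0$, the effort of expanding $s$.

The *structure* of a problem is P1–P4 without the costs. Put $\mu=\gamma m$ and
$$K_{s,a}f=\sum_k\mu(k|s,a)\max_{t\in k}f(t),\qquad Tf(s)=\min_a\{c(s,a)+K_{s,a}f\}.$$
The minimax cost $V^*$ vanishes on goals and satisfies $V^*=TV^*$ elsewhere [Trevizan *et al.*, 2007, Equation (5)]. We assume that $h$ is consistent, so that $h\le Th$ at nongoal states, and that $V^*\le h+1$. The second assumption fixes the unit in which the tolerance $\varepsilon\in(0,1)$ is measured.

We treat $P_0$ as the undiscounted transition of an *origin* $\circ$, with $\mu(\{s\}|\circ)=P_0(s)$. Thus $f(\circ)=\sum_sP_0(s)f(s)$.

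Each $K_{s,a}$ is monotone and subadditive. We often use *comparison*: if $U$ is a monotone contraction, then $f\le Uf$ places $f$ below the fixed point of $U$, and $f\ge Uf$ places it above.

### 2.2 Search and certificates

An algorithm initially sees $P_0$. It may *expand* any nongoal state it has seen, which reveals that state's actions, costs, masses and successors. For each state seen, it knows $h$, $w$ and whether the state is a goal. Its *effort* is the weight $w(E)$ of the set $E$ of expanded states. Let $L_E$ solve
$$L_E=TL_E\ \text{ on }E,\qquad L_E=h\ \text{ elsewhere}.$$
By comparison, $h\le L_E\le V^*$. Hence $L_E\le TL_E$ at all nongoal states, and so $L_E$ increases with $E$. For $\ell\le V^*(\circ)$ define
$$\mathrm{opt}(\ell)=\min\{w(C):L_C(\circ)\ge\ell\}.$$

**Proposition 1** *On each problem, $\mathrm{opt}(\ell)$ is the least effort with which an always-correct algorithm can assert that $V^*(\circ)\ge\ell$.*

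**Proof** Suppose the assertion is made after expanding $E$. Give each unexpanded nongoal state $s$ a single action, of cost $h(s)$, leading to a goal. The new problem satisfies our assumptions, yields the same observations, and has value $L_E$. So $L_E(\circ)\ge\ell$. Conversely, every state of a minimizing $C$ is reachable from the origin through $C$, so an algorithm may try $C$ first. □

An algorithm is *$R$-competitive at tolerance $\varepsilon$* on a class of problems if, on each of them and for each $\ell\le V^*(\circ)$, it reaches $L_E(\circ)\ge\ell-\varepsilon$ with (expected) effort at most $R\cdot\mathrm{opt}(\ell)$. For A\*, the quantity $L_E(\circ)$ is the current $f$-bound.

Fix a policy $\pi$ on $E$. Its *tips* are the nongoal states outside $E$ that it can reach from the origin through $E$. For a set $A$ of nongoal states, let $\rho_A$ solve
$$\rho_A(s)=K_{s,\pi(s)}\rho_A\ \text{ on }E,\qquad\rho_A=\mathbf 1_A\ \text{ elsewhere}.\tag{1}$$
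Then $\rho_A(\circ)$ is the largest discounted probability with which Nature can make the first state outside $E$ belong to $A$. It depends only on the tips in $A$.

**Lemma 2** *If $\pi$ is greedy for $L_E$, then $L_C(\circ)-L_E(\circ)\le\rho_C(\circ)$ for every set $C$ of nongoal states.*

**Proof** Let $d=L_C-L_E$. For $s\in E$ and $a=\pi(s)$ we have $d(s)\le K_{s,a}L_C-K_{s,a}L_E\le K_{s,a}d$. Outside $E$ we have $d=L_C-h\le\mathbf 1_C$. Compare with (1). □

## 3 The capacity of a transition structure

Place $x$ tokens on a state. We may stop and collect one of them. Alternatively we choose an action, let chance draw a reachable set, and divide the tokens among its members. The best discounted expected number of tokens collected satisfies
$$N(s,x)=\max\Big\{1,\ \max_a\sum_k\mu(k|s,a)\max_{\sum_{t\in k}x_t=x}\ \sum_{t\in k}N(t,x_t)\Big\}\tag{2}$$
for nongoal $s$ and integers $x\ge1$. Here the $x_t$ are nonnegative integers, and $N=0$ at goals and for $x=0$.

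The right side is a monotone contraction for the norm $\sup|N(s,x)|/x$. So its iterates $N_j$, starting from $N_0=0$, increase to the solution, and they are nondecreasing in $x$. Since $N\le N_j+\gamma^jx$ and each $N_j$ is bounded, $N(s,x)/x\to0$ as $x\to\infty$.

**Definition 1** *The **capacity** of a structure $p$ is*
$$\kappa_p(\varepsilon)=\min\{n\ge1:N(\circ,n)\le\varepsilon n\}.$$

Note that $\kappa_p(\varepsilon)\ge\lceil1/\varepsilon\rceil\ge2$. We next say what it means for a problem to give Nature no more freedom than $p$ does.

**Definition 2** *A problem $p'$ with the same discount factor is **patterned on** $p$ if there is a relation $\sim$ between their nongoal states such that:*

1. *the initial distributions can be coupled so that coupled states are related;*
2. *whenever $s'\sim s$, each action $a'$ at $s'$ is matched by an action $a$ at $s$ and a coupling of $m(\cdot|s',a')$ with $m(\cdot|s,a)$, such that for each coupled pair $(k',k)$ the nongoal members of $k'$ can be mapped injectively to related members of $k$.*

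Every problem is patterned on its own structure. A pattern does not limit the number of states, actions or chance outcomes. For example, all MDPs with discount $\gamma$ are patterned on a single state with a self-loop. Patterns can express conditions such as "reachable sets are usually small" or "at most three steps of any run are nondeterministic".

**Proposition 3** *If $p'$ is patterned on $p$, then $\kappa_{p'}\le\kappa_p$.*

**Proof** We have $N'_j(s',x)\le N_j(s,x)$ for $s'\sim s$, by induction on $j$. In the inductive step, carry a division of tokens over $k'$ to $k$ along the injection, and place the tokens assigned to goals anywhere. Now average over the initial coupling and let $j\to\infty$. □

**Theorem 4** *Let $\varepsilon\in(0,1)$.*

*(a) A single deterministic algorithm, given only $\varepsilon$, is $\kappa_p(\varepsilon)$-competitive on the problems patterned on $p$, for every structure $p$.*

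*(b) For every $p$, every deterministic algorithm has ratio at least $\kappa_p(\varepsilon)-1$ on these problems, and every randomized algorithm has ratio at least $\kappa_p(\varepsilon)/2$.*

In particular, a positive tolerance is necessary for any finite ratio.

## 4 A search that meets the capacity

By Lemma 2, a search that is more than $\varepsilon$ behind an unknown certificate $C$ has $\rho_C(\circ)>\varepsilon$. We therefore want to spread effort over the tips so that every set with this property receives a $1/\kappa$ share.

### 4.1 A Bellman equation for lists

Fix $E$, $\pi$ and a length $n$, and write $\mu(k|s)=\mu(k|s,\pi(s))$. We give each state a list $\sigma_1\ge\dots\ge\sigma_n\ge0$.

- Goals have the list $(0,\dots,0)$.
- Other states outside $E$ have the list $(1,0,\dots,0)$.
- The list $\sigma(k)$ of a set consists of the $n$ largest entries, with multiplicity, in the lists of its members.
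- For $s\in E\cup\{\circ\}$,
$$\sigma_j(s)=\sum_k\mu(k|s)\,\sigma_j(k).\tag{3}$$

These equations have a unique solution, by contraction. Its first $j$ entries do not depend on $n\ge j$, and $\sigma_1(\circ)=\rho_{\rm tips}(\circ)$.

The sum of the first $x$ entries of $\sigma(k)$ equals the maximum of $\sum_{t\in k}\sum_{j\le x_t}\sigma_j(t)$ over all divisions of $x$. Iterating (3) from zero and comparing with (2) therefore gives
$$\sigma_1(s)+\dots+\sigma_x(s)\le N(s,x).\tag{4}$$

Let $n\ge2$, and let $g_i=\sigma_i-\sigma_{i+1}$ for $1\le i<n$ denote the gaps of a list. We define a random walk on the pairs $(s,i)$ with $g_i(s)>0$. From $(s,i)$ with $s\in E\cup\{\circ\}$:

1. Draw $k$ with probability $\mu(k|s)g_i(k)/g_i(s)$. These probabilities sum to one by (3).
2. Since $g_i(k)>0$, the $i$ largest entries of $\sigma(k)$ are unambiguous. Let $i_t$ be the number of them that come from $t\in k$. Move to $(t,i_t)$ with probability $i_t/i$.

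The new pair is legitimate, because $\sigma_{i_t}(t)\ge\sigma_i(k)>\sigma_{i+1}(k)\ge\sigma_{i_t+1}(t)$. In particular the walk never enters a goal. It stops on reaching a state outside $E$, necessarily with index 1. Let $q_{s,i}(A)$ be the probability that it stops in $A$, and define a measure on the tips by
$$r(A)=\sum_{i<n}i\,g_i(\circ)\,q_{\circ,i}(A).\tag{5}$$

**Lemma 5** *For every set $A$ of tips,*
$$\rho_A(\circ)\le\sigma_n(\circ)+r(A),\qquad r(\mathrm{tips})\le\sum_{j\le n}\big(\sigma_j(\circ)-\sigma_n(\circ)\big).$$

**Proof** The second inequality follows from $q\le1$ and summation by parts.

For the first, put $\nu_i(s)=i\,q_{s,i}(A)$, with $\nu_i(s)=0$ if $i=0$ or $g_i(s)=0$. Conditioning on one step of the walk gives, for $s\in E\cup\{\circ\}$,
$$g_i(s)\nu_i(s)=\sum_{k:\,g_i(k)>0}\mu(k|s)\,g_i(k)\sum_{t\in k}\nu_{i_t}(t).\tag{6}$$
Let $i(s,y)$ be the number of entries of $\sigma(s)$ that exceed $y$. For $z\ge\sigma_n(s)$ define
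$$\Phi_s(z)=z+\int_z^\infty\nu_{i(s,y)}(s)\,dy,\qquad u(s)=\min_{z\ge\sigma_n(s)}\Phi_s(z).$$
The function $\Phi_s$ is piecewise linear, with breakpoints among the $\sigma_j(s)$ and slope 1 beyond $\sigma_1(s)$. So its minimum is attained at some $\sigma_j(s)$.

At goals $u=0$. At any other state $t$ outside $E$, we have $\Phi_t(z)=z+(1-z)\mathbf 1_A(t)$ on $[0,1]$, so $u(t)=\mathbf 1_A(t)$.

Now take $s\in E\cup\{\circ\}$ and a minimizing index $j$. By (3) and (6),
$$u(s)=\sigma_j(s)+\sum_{i<j}g_i(s)\nu_i(s)=\sum_k\mu(k|s)\Big[\sigma_j(k)+\sum_{t\in k}\int_{\sigma_j(k)}^\infty\nu_{i(t,y)}(t)\,dy\Big].$$
Here we used that $i_t=i(t,y)$ whenever $\sigma_{i+1}(k)\le y<\sigma_i(k)$. All the integrals are nonnegative, and $\sigma_j(k)\ge\sigma_n(t)$ for $t\in k$. So the bracket is at least $\Phi_t(\sigma_j(k))\ge u(t)$ for every $t\in k$. It follows that
$$u(s)\ge\sum_k\mu(k|s)\max_{t\in k}u(t).$$
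Comparison with (1) yields $\rho_A(\circ)\le u(\circ)\le\Phi_\circ(\sigma_n(\circ))=\sigma_n(\circ)+r(A)$. □

### 4.2 The algorithm

*Capacity search* is LAO\* with a particular choice of tip. Every state has an account, initially empty. Each round proceeds as follows.

1. Compute $L_E$, a greedy policy, the number $f$ of its tips, and the lists of length $f$. Stop if $f=0$ or $\sigma_1(\circ)\le\varepsilon$.
2. If some $n\le f$ satisfies $\sigma_1(\circ)+\dots+\sigma_n(\circ)\le\varepsilon n$, take the least such $n$ and define $r$ by (5). Otherwise put $r=1$ on each tip.
3. Pay into the accounts of the tips at the rates $r$, until the account of some tip $t$ holds $w(t)$. Expand $t$.

**Proof of Theorem 4(a)** By Proposition 3 it suffices to prove the ratio $\kappa$, the capacity of the problem being solved. We claim that in every round that does not stop,
$$\rho_A(\circ)>\varepsilon\quad\Longrightarrow\quad r(A)\ge r(\mathrm{tips})/\kappa>0.\tag{7}$$

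Suppose step 2 finds $n$. Then $n\ge2$, and $n\le\kappa$ by (4). Minimality of $n$ gives $\sigma_n(\circ)<\varepsilon$. By Lemma 5,
$$r(A)>\varepsilon-\sigma_n(\circ)\quad\text{and}\quad r(\mathrm{tips})\le n\big(\varepsilon-\sigma_n(\circ)\big).$$
If step 2 finds no $n$, then $f<\kappa$ by (4), and $A$ contains a tip. This proves (7). Taking $A$ to be all tips shows that step 3 ends.

Let $C$ attain $\mathrm{opt}(\ell)$, and consider the rounds that begin with $L_E(\circ)<\ell-\varepsilon$. In each of them $\rho_C(\circ)>\varepsilon$ by Lemma 2, so the search does not stop, and $C$ receives at least a $1/\kappa$ share of the payment. The accounts in $C$ never hold more than $w(C)$ together. The total payment in these rounds is thus at most $\kappa\,w(C)$, and every expanded state has been paid for in full. □

For rational data, the rates can be computed from the greedy policy in time polynomial in the revealed part of the problem. Indeed, the partial sums of the lists are the least solution of a polynomial-size system of linear inequalities, obtained by unrolling the maximum over divisions one member of $k$ at a time. The $q_{s,i}$ are absorption probabilities of a Markov chain of polynomial size.

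**Example 1** Suppose only the single initial state has been expanded, and its greedy action puts mass $1/2$ on $\{t_1\}$ and $1/2$ on $\{t_2,t_3,t_4\}$. Its list is $\gamma\,(1,\frac12,\frac12,0)$. For $\varepsilon=0.7\gamma$ we get $n=3$, and all payment goes to $t_1$. For $\varepsilon=0.5\gamma$ we get $n=4$, and the four tips are paid equally. Neither rule is a distribution that the model allows, since all of those give $t_1$ probability $1/2$.

## 5 No search does better

We turn a strategy for collecting tokens into a code by which Nature points at one of many candidate states.

**Proof of Theorem 4(b)** Let $M=\kappa_p(\varepsilon)-1\ge1$. Choose $j$ with $N_j(\circ,M)>\varepsilon M$. Create a goal and *terminal* states $e_1,\dots,e_M$, each with one action leading to the goal.

*The code.* For each initial state $s$ of $p$, grow a tree from a node $(s,\{1,\dots,M\},j)$. At a node $(s,I,d)$, follow the maximizing choices in the equation for $N_d(s,|I|)$.

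- If stopping is optimal, replace the node by $e_{\min I}$.
- Otherwise $d\ge2$, and the node gets a single action that imitates the maximizing action $a$. For each $k$, partition $I$ into sets $I_t$ of the maximizing sizes. Put mass $m(k|s,a)$ on the set of children $(t,I_t,d-1)$ with $t$ nongoal and $I_t\ne\emptyset$. If there are no such children, put this mass on the goal.

Let $v_i$ be the discounted probability that Nature, always moving to the child that holds token $i$, arrives with that token at $e_i$. By induction on $d$, we have $\sum_{i\in I}v_i=N_d(s,|I|)$ at each node.

Take $M$ copies of these trees, with the tokens renamed by the $M$ cyclic shifts, all sharing the terminals. Draw the initial node according to $P_0$ and a uniform shift. For every $i$, Nature can now reach $e_i$ with discounted probability at least
$$\ell:=N_j(\circ,M)/M>\varepsilon.$$

This structure is patterned on $p$. Relate each node to its first coordinate, and each terminal to all nongoal states. Children in one reachable set have distinct first coordinates and disjoint token sets, which supplies the injections.

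*The hidden cost.* Let $h=0$. Give each terminal weight 1, and give all other states total weight at most $\eta$. Problem $p_0$ has all costs zero. Problem $p_J$, for $1\le J\le M$, differs only in that the action of $e_J$ costs 1. All these problems satisfy our assumptions.

In $p_J$, the internal nodes together with $e_J$ certify $\ell$, so $\mathrm{opt}(\ell)\le1+\eta$. Until it expands $e_J$, an algorithm behaves as on $p_0$ and has $L_E(\circ)=0<\ell-\varepsilon$.

For a deterministic algorithm, choose $e_J$ to be a terminal that it never expands on $p_0$, or else the one it expands last. Then it fails on $p_J$ or spends at least $M$. For a randomized algorithm, a uniformly random $J$ forces expected effort at least $(M+1)/2$. Let $\eta\to0$. □

The weights can be removed at a small loss.

**Proposition 6** *Suppose $p$ has no goals and $\varepsilon<\gamma$, and let $M=\kappa_p(\varepsilon/\gamma)-1$. On the problems patterned on $p$ with $w\equiv1$, the ratio is at least $M$ for deterministic algorithms and at least $M/6$ for randomized ones.*

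**Proof** Build the code for tolerance $\varepsilon/\gamma$. Give each $e_i$, in place of its action, $D$ free deterministic actions leading to new terminals $e_{i1},\dots,e_{iD}$. Since $p$ has no goals, the result is still patterned on $p$.

For $z\in\{1,\dots,D\}^M$, let $p_{z,0}$ give cost 0 to the terminals $e_{iz_i}$ and cost 1 to all other terminals. Its value is 0. Let $p_{z,J}$ raise the cost of $e_{Jz_J}$ to 1. This problem has a certificate of size $D+O(1)$, as $D\to\infty$, for the bound $\gamma\ell>\varepsilon$. No positive bound can be proved without expanding $e_{Jz_J}$.

Run a deterministic algorithm on $p_{z,0}$, continued if necessary until everything is expanded. Let $\tau_i$ be the time at which it expands $e_{iz_i}$, and let $Y_i$ be the number of successors of $e_i$ expanded by then. Its effort on $p_{z,J}$ is at least $\tau_J$. The run can be replayed from $Y$, so $z\mapsto Y$ is a bijection of $\{1,\dots,D\}^M$.

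The choice $Y=(D,\dots,D)$ gives $\max_J\tau_J\ge MD$. For uniform $z$ the $Y_i$ are independent and uniform, so
$$\mathbb E\sum_J\tau_J\ge\mathbb E\sum_{i\le i'}\min(Y_i,Y_{i'})\ge M^2D/6.$$
Average over $J$ and over the algorithm's coins, and let $D\to\infty$. □

## 6 From risk to Knightian uncertainty

Let $X$ be a random variable with values in $\{1,\dots,b\}$. Let $p_X$ be the structure with states $1,\dots,b$, no goals, and one action, which puts mass $\Pr(X=i)$ on $\{1,\dots,i\}$. A problem is patterned on $p_X$ when, in each of its transitions, the number of nongoal members of the reachable set is stochastically at most $X$. Call the class of problems patterned on $p_X$ by the name $\mathcal C_X$.

**Theorem 7** *Let $\alpha$ be the least number $\alpha\ge1$ with $\gamma\,\mathbb EX^{1/\alpha}\le1$. If $\gamma\,\mathbb EX\le1$, then $\kappa_{p_X}(\varepsilon)=\lceil1/\varepsilon\rceil$. Otherwise*
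$$\varepsilon^{-\alpha}/b\le\kappa_{p_X}(\varepsilon)\le\lceil\varepsilon^{-\alpha}\rceil.$$
*For fixed $X$ and $\gamma$, the best ratio on $\mathcal C_X$ is therefore $\Theta(\varepsilon^{-\alpha})$ as $\varepsilon\to0$, with or without weights and with or without randomization.*

**Proof** Here $N$ does not depend on the state. By Hölder's inequality, any division of $x$ into $i$ parts satisfies
$$\sum_{t:\,x_t>0}x_t^{1-1/\alpha}\le i^{1/\alpha}x^{1-1/\alpha}.$$
Comparison with (2) gives $1\le N(x)\le x^{1-1/\alpha}$ for $x\ge1$. This proves the upper bound and settles the case $\alpha=1$.

Let $\alpha>1$, so that $\gamma\,\mathbb EX^{1/\alpha}=1$. Take independent copies $X_1,X_2,\dots$ of $X$, and put
$$Z_t=X_1\cdots X_t,\qquad \tau_x=\min\{t\ge0:Z_t\ge x\},\qquad e(x)=\mathbb E\gamma^{\tau_x}.$$
The function $e$ is nonincreasing, $e(1)=1$, and $e(x)=\gamma\,\mathbb E\,e(\lceil x/X\rceil)$ for $x\ge2$. An even division of $x$ into $X$ parts has no part larger than $\lceil x/X\rceil$. Comparison with (2) thus gives $N(x)\ge x\,e(x)$.

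The process $\gamma^tZ_t^{1/\alpha}$ is a martingale. The time $\tau_x$ is almost surely finite, and $Z_t\le bx$ for $t\le\tau_x$. Optional stopping gives $1\le(bx)^{1/\alpha}e(x)$. Hence $N(n)\le\varepsilon n$ implies $n\ge\varepsilon^{-\alpha}/b$. The last assertion follows from Theorem 4 and Proposition 6. □

**Example 2** Let each transition leave Nature a choice among $b\ge2$ states with probability at most $\lambda$, and no choice otherwise. The capacity equals that of MDPs up to
$$\lambda_c=\frac{1-\gamma}{\gamma(b-1)},\qquad\text{and beyond this point}\qquad\alpha=\frac{\ln b}{\ln\big(1+\frac{1-\gamma}{\gamma\lambda}\big)}.$$
For $\gamma=0.9$ and $b=2$:

| $\lambda$ | $0$ to $1/9$ | $1/4$ | $1/2$ | $1$ |
|---|---|---|---|---|
| $\alpha$ | 1 | 1.88 | 3.45 | 6.58 |

At $\lambda=1$ the formula gives $\ln b/\ln(1/\gamma)$, the exponent familiar from searching a discounted $b$-ary tree [Hren and Munos, 2008].

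For an arbitrary structure, the exponent is obtained by replacing Nature's maximum with an $\ell^\beta$ norm. For $\beta\ge1$, let $H^\beta$, with values in $[0,\infty]$, be the limit of the iterates $H_j$ from zero of
$$H(s)=\max\Big\{1,\ \max_a\sum_k\mu(k|s,a)\Big(\sum_{t\in k}H(t)^\beta\Big)^{1/\beta}\Big\},\qquad H=0\text{ on goals}.$$

**Theorem 8** *For every structure,*
$$\limsup_{\varepsilon\to0}\frac{\ln\kappa(\varepsilon)}{\ln(1/\varepsilon)}=\inf\{\beta\ge1:H^\beta(\circ)<\infty\}.$$

**Proof** Hölder's inequality and induction give $N_j(s,x)\le H_j(s)x^{1-1/\beta}$. Hence $\kappa(\varepsilon)\le\lceil(H^\beta(\circ)/\varepsilon)^\beta\rceil$, which is one inequality.

Conversely, suppose $\kappa(\varepsilon)\le D\varepsilon^{-\beta_0}$ for all $\varepsilon\in(0,1)$. Then $\beta_0\ge1$. Take $\beta>\beta_0$, and unfold the maximizing choices for $H_j(\circ)$ into a finite tree. Give it infinite lists by (3), with $(1,0,\dots)$ where stopping is chosen and zeros at the other leaves.

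Inequality (4) holds for this tree by the same induction. So $\sigma_i(\circ)\le\varepsilon$ for $i\ge\kappa(\varepsilon)$, and therefore $\sigma_i(\circ)\le(D/i)^{1/\beta_0}$. Consider the Lorentz norm
$$\|\sigma\|=\sum_i\sigma_i\big(i^{1/\beta}-(i-1)^{1/\beta}\big)=\int_0^\infty|\{i:\sigma_i>y\}|^{1/\beta}\,dy.$$
The first expression is linear on sorted lists. The second, with Minkowski's integral inequality, gives $\|\sigma(k)\|\ge(\sum_{t\in k}\|\sigma(t)\|^\beta)^{1/\beta}$. Induction up the tree yields
$$H_j(\circ)\le\|\sigma(\circ)\|\le\sum_i(D/i)^{1/\beta_0}\,i^{1/\beta-1}.$$
This series converges and does not depend on $j$, so $H^\beta(\circ)<\infty$. □

## 7 Policies and general credal sets

### 7.1 Returning a policy

Even A\* cannot compete with an algorithm that guesses a solution among many ties. For the task of returning a policy, we therefore use a benchmark that has to resolve near ties.

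The *optimistic cost* on $C$ of a deterministic, history-dependent policy is its worst-case expected cost when the run ends at the first state outside $C$, with terminal cost $h$. Call $C$ *decisive* if every such policy of optimistic cost at most $V^*(\circ)+\varepsilon$ leaves $C\cup S_G$ with discounted probability at most $\varepsilon$, whatever Nature does. In a deterministic problem with one initial state, the nongoal states of $f$-value at most $V^*(\circ)+\varepsilon$ form a decisive set.

**Corollary 9** *Suppose a default policy has worst-case cost at most $h+1$ from every state.*

*(a) For every decisive $C$, capacity search holds a certified $2\varepsilon$-optimal policy after effort at most $\kappa(\varepsilon)w(C)$.*

*(b) On $\mathcal C_X$, as $\varepsilon\to0$, every always-correct planner that returns a deterministic $2\varepsilon$-optimal policy needs, on some problem, $\Omega(\varepsilon^{-\alpha})$ times the weight of a decisive set.*

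**Proof** (a) The greedy policy $\pi$, followed by the default after it leaves $E$, costs at most $L_E(\circ)+\rho_{\rm tips}(\circ)$. So it is certified once $\rho_{\rm tips}(\circ)\le2\varepsilon$. By (7) and the accounting in Section 4.2, it suffices to show that this holds in any round with $\rho_C(\circ)\le\varepsilon$.

Let $\tilde\pi$ follow $\pi$ until it leaves $E$, and an optimal policy afterwards. Let $Y(s)$ be its optimistic cost on $C$ from $s$. Then:

- outside $C$ we have $Y=h\le L_E$;
- on $C\setminus E$ we have $Y\le V^*\le h+1$;
- on $C\cap E$ we have $Y(s)=c(s,\pi(s))+K_{s,\pi(s)}Y$.

Comparison gives $Y\le L_E+\rho_C$, so $Y(\circ)\le V^*(\circ)+\varepsilon$. A run that reaches a tip outside $C$ has left $C\cup S_G$ by then. Decisiveness thus gives $\rho_{{\rm tips}\setminus C}(\circ)\le\varepsilon$, and subadditivity gives $\rho_{\rm tips}(\circ)\le2\varepsilon$.

(b) Take the problems $p_0,p_J$ of Section 5 for the pattern $p_X$ and tolerance $5\varepsilon/\gamma$. Add a new initial state of weight $\eta$ with two actions. The first reaches the goal at cost $3\varepsilon$. The second is free and draws from the old initial distribution. The resulting problems lie in $\mathcal C_X$.

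Only the second action is $2\varepsilon$-optimal in $p_0$, and only the first is in $p_J$. So the planner must expand $e_J$, which takes expected effort at least $\kappa_{p_X}(5\varepsilon/\gamma)/2$ for some $J$. In $p_J$, the nonterminal nongoal states together with $e_J$ form a decisive set of weight at most $1+2\eta$. Apply Theorem 7. □

### 7.2 Imprecise probabilities

In an MDP with imprecise probabilities (MDPIP), $K_{s,a}f$ is $\gamma$ times the largest expectation of $f$ over a compact convex credal set. Section 2.2 applies unchanged. Capacity still governs search, although we lose both the additive precision and the efficient rule.

For an MDPIP $p$, let $M_p(\varepsilon)$ be the largest number of disjoint sets $A$ of tips with $\rho_A(\circ)>\varepsilon$, over all $E$ and $\pi$.

**Theorem 10** *(a) For $0<\delta<1$, a deterministic algorithm given $\varepsilon$ and $\delta$ has ratio at most $4M_p((1-\delta)\varepsilon)/\delta$ on every MDPIP $p$.*

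*(b) Consider the problems obtained from $p$ by keeping one pair $(E,\pi)$, merging its tips into terminals and a goal, and resetting costs, heuristic and weights. On these problems every deterministic algorithm has ratio at least $M_p(\varepsilon)$.*

**Proof** For (b), merge the $i$th of the disjoint sets into $e_i$, merge the remaining tips into the goal, and hide a cost as in Section 5.

For (a), call a set $A$ of tips *heavy* if $\rho_A(\circ)>\varepsilon$. Stop if there is none. Otherwise pay at rates $r\ge0$ that minimize $R=r(\mathrm{tips})$ subject to $r(A)\ge1$ for all heavy $A$. The accounting of Section 4.2 bounds the ratio by the largest $R$ that occurs.

We bound $R$ by random rounding, as Barman and Fawzi [2018] do for channel codes. By linear programming duality, there is a distribution on heavy sets under which each tip appears with probability at most $1/R$. For each heavy $A$, fix a strategy of Nature that attains $\rho_A(\circ)$, and let $\omega_A$ be its discounted exit measure on the tips.

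Draw $n=\lceil\delta R/2\rceil$ heavy sets independently, and delete every tip that appears in more than one. Given any one of the sets, $A$, each of its tips is deleted with probability at most $(n-1)/R<\delta/2$. By Markov's inequality, with probability at least $1/2$ it retains a $1-\delta$ fraction of $\omega_A(A)$. Some outcome therefore has at least $n/2$ disjoint sets that Nature can reach with discounted probability above $(1-\delta)\varepsilon$. Hence $M_p((1-\delta)\varepsilon)\ge\delta R/4$. □

## 8 Conclusion

For every pattern of nondeterminism, the unavoidable overhead of heuristic search over the cheapest proof is given, to within an additive 1 for deterministic algorithms, by the token equation (2). A single algorithm attains this overhead for all patterns. When reachable sets have mean size at most $1/\gamma$ in the sense of Theorem 7, Knightian uncertainty leaves the capacity exactly as it is for MDPs. Past that point it raises the exponent.

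The precision of the result comes from the form of MDPSTs: chance averages sorted lists, and Nature merges them. This gives further support to the view of Trevizan *et al.* that the model strikes a useful balance between generality and tractability.

Our bounds count expansions rather than backups, and the benchmark is an algorithm that never errs. Competitors that may err with small probability, undiscounted problems, and efficient rates for general credal sets are not treated here.
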